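# The detection boundary for conditional independence under multivariate isotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the weakest dependence that can be detected by a test that is valid, in finite samples, whenever $X\perp\!\!\!\perp Y\mid Z$ and $X$ is stochastically increasing in $Z\in[0,1]^d$. Against smooth partially linear alternatives, the Neyman–Pearson power is attainable when $d\le3$. When $d\ge4$ the parametric rate is impossible, and the detection boundary is exactly $n^{-2(d+6)/((d+2)(d+4))}$. Tests that are valid conditionally on the covariates, including all pairwise swapping tests, are polynomially worse for every $d\ge3$. Moreover, $d$ can be replaced in the boundary by the unknown number of covariates that affect the response.

## 1 Introduction

Let $(X_i,Y_i,Z_i)_{i\le n}$ be independent copies of a triple in $\mathbb R\times\mathcal Y\times[0,1]^d$, and suppose we wish to test whether $X\perp\!\!\!\perp Y\mid Z$. For continuous $Z$, a test that is valid under this hypothesis alone has no power (Shah and Peters, 2020). The usual remedies treat $P_{X|Z}$ as known (Candès et al., 2018) or as smooth (Kim et al., 2022; Chen, Hore and Barber, 2026). Hore, Soloff, Barber and Samworth (2024) proposed a shape constraint instead. Write $\preceq$ for the coordinatewise order.

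**Assumption 1** (Isotonicity). *For some version of the conditional distribution, $P\{X>x\mid Z=z\}\le P\{X>x\mid Z=z'\}$ for all $x$ and all $z\preceq z'$.*

The resulting null hypothesis is
$$H_0^{\rm ICI}:\quad X\perp\!\!\!\perp Y\mid Z\ \text{ and Assumption 1 holds.}$$
It imposes no smoothness and leaves the law of $(Y,Z)$ unrestricted. Hore et al. test it by randomly swapping $X_i$ and $X_j$ within matched pairs that satisfy $Z_i\preceq Z_j$. This *PairSwap* test is valid in every dimension, and for $d=1$ it detects signals of order $n^{-1/2}$.

Their optimality results need a total order, however, and their upper bounds on power do not involve $d$. This leaves open how much it costs to rely on monotonicity alone when there are several confounders.

### 1.1 Our contribution

We answer this question in the partially linear model that Hore et al. use as their benchmark. Let $P_\beta$ be the law under which
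$$X=\mu_0(Z)+\beta Y+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2)\text{ independent of }(Y,Z).\tag{1}$$
Here $\mu_0$, $\sigma$ and $P_{Y,Z}$ are fixed and unknown, and $0<\beta=\beta_n\to0$. The next assumption concerns only the alternative, and plays no part in Type I error control.

**Assumption 2** (Regular alternatives). *For some $L_0\ge1$:*

*(a) $(Y,Z)$ has a density $p_{Y,Z}$ with respect to $\lambda\otimes\mathrm{Leb}$, where $\lambda$ is a probability measure on $[-1,1]$. The functions $\mu_0$ and $p_{Y,Z}(y,\cdot)$, and their partial derivatives up to order two, are continuous and bounded by $L_0$.*

*(b) The density $p_Z$ and the probabilities $P\{Y\le0\mid Z\}$ and $P\{Y\ge1/L_0\mid Z\}$ are at least $1/L_0$. Also $\sigma\in[1/L_0,L_0]$.*

*(c) $\partial_k\mu_0\ge1/L_0$ for every $k\in[d]$.*

Fix $\alpha\in(0,1/2)$. A test $\phi$ is *valid* if $\mathbb E_Q\phi\le\alpha$ for all $Q\in H_0^{\rm ICI}$. It is *conditionally valid* if $\mathbb E_Q[\phi\mid\mathbf Y,\mathbf Z]\le\alpha$ almost surely for all such $Q$, where $\mathbf Y=(Y_i)_{i\le n}$ and $\mathbf Z=(Z_i)_{i\le n}$. Every PairSwap test is conditionally valid (Hore et al., 2024, Theorem 1).

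We call $r_n$ the *detection boundary* of a class of tests if all tests in the class have power at most $\alpha+o(1)$ when $\beta_n/r_n\to0$, while some sequence of tests in the class has power tending to one when $\beta_n/r_n\to\infty$. Define
$$\gamma_d=\frac{2(d+6)}{(d+2)(d+4)},\qquad r_n(d)=n^{-\min(1/2,\,\gamma_d)}.$$
We prove the following at every alternative satisfying Assumption 2.

1. The detection boundary of valid tests is $r_n(d)$, with no logarithmic factors. For $d\le3$, a valid test attains the exact asymptotic power of the Neyman–Pearson oracle (Theorems 6 and 7).
2. For $d\ge2$, the detection boundary of conditionally valid tests is $n^{-2/(d+2)}$, and a PairSwap test attains it (Theorem 9).
3. If instead $\mu_0$ is constant in all but $s$ unknown coordinates, the detection boundary of valid tests is $r_n(s)$ (Theorem 10).

The boundaries are $n^{-\gamma}$ with the following exponents.

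| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Valid tests | 1/2 | 1/2 | 1/2 | 5/12 | 22/63 | 3/10 |
| Conditionally valid tests | 1/2 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |

The first column is due to Hore et al.

### 1.2 Background: bounding the bias of a residual covariance

Our statistic is the generalised covariance measure of Shah and Peters (2020), an average of products of regression residuals. Its null distribution is usually justified by assuming that its bias is small. We instead compute an upper confidence bound for the bias.

Estimating the error of a fitted model by a U-statistic is a known device (Robins and van der Vaart, 2006). Liu, Mukherjee and Robins (2020) use it to detect bias in this same statistic, and explain that no nontrivial upper bound is possible without assumptions. We show that isotonicity of one regression function is enough, and we find the best rate for such a bound.

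Our lower bound uses the second-moment method (Ingster and Suslina, 2003) and, like Robins et al. (2009), perturbs the two regressions in a correlated way. The new ingredients are a two-scale construction (Lemma 8) and a matching inequality for isotonic functions (Lemma 2).

The closest precedents for our other two results are these. Armstrong and Kolesár (2021) show that root-$n$ inference on treatment effects, conditional on the design, requires smoothness at least $d/2$. Deng, Han and Zhang (2021) obtain adaptation to flat directions for pointwise intervals in isotonic regression.

## 2 Methodology

The test uses the following inputs. They may be fitted on separate data, and are treated as fixed in this section. We assume $n\ge2$.

1. A nondecreasing function $a:\mathbb R\to[-1,1]$ and a measurable function $B$ of $(Y,Z)$ with values in $[-1,1]$. We put $A=a(X)$.
2. A power of two $L\ge4d$, and measurable functions $g,\pi:[0,1]^d\to[-1,1]$ and $p:[0,1]^d\to[1/L,L]$, with $g$ being $L$-Lipschitz in the $\ell_\infty$ norm. These are working models for $\mathbb E[A\mid Z]$, $\mathbb E[B\mid Z]$ and the density of $Z$. They may be arbitrarily wrong, and $Z$ need not have a density.
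3. Dyadic scales $\delta=2^{-j_0}\le1/L$ and $h=2^{-J}\le\delta$, and a number $\kappa\in(0,\alpha/3)$.

With $I=[1/L,1-1/L)^d$, define
$$T_i=\mathbb 1\{Z_i\in I\}\,(A_i-g(Z_i))(B_i-\pi(Z_i)),\qquad \bar T=\frac1n\sum_iT_i,\qquad \hat s^2=\frac1n\sum_iT_i^2 .$$

We next measure the error of the working models at each scale. Let $\mathcal D_j$ be the partition of $[0,1]^d$ into half-open dyadic cubes of side $2^{-j}$, closed along the upper faces of $[0,1]^d$. Put $W_i=(A_i-g(Z_i),\,B_i-\pi(Z_i),\,1)$ and
$$\Lambda_i(D)=W_i\mathbb 1\{Z_i\in D\}-\Big(0,0,\int_Dp\Big),\qquad \Lambda(D)=\mathbb E\Lambda_i(D).$$
We write $\Lambda^{(k)}$ for the $k$th coordinate of $\Lambda$. The squared error at scale $j$ and its unbiased estimator are
$$N_j^2=2^{jd}\sum_{D\in\mathcal D_j}\|\Lambda(D)\|^2,\qquad U_j=\frac{2^{jd}}{n(n-1)}\sum_{i\ne i'}\sum_{D\in\mathcal D_j}\Lambda_i(D)^\top\Lambda_{i'}(D).$$
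Let $\kappa_{j_0}=\kappa/2$ and $\kappa_j=2^{-(J-j)/4}\kappa/13$ for $j_0<j\le J$, so that $\sum_j\kappa_j\le\kappa$. Our upper confidence bound for $N_j$ is
$$\bar N_j=\big\{2(U_j^++Lw_j+w_j^2)\big\}^{1/2},\qquad w_j=\frac{96\cdot2^{jd/2}}{n\kappa_j}.$$

These errors are converted into a bound on the bias by the function
$$\mathcal B_L(N)=4L^2h+10L(\delta+N_{j_0})N_{j_0}+24L(\delta+N_{j_0})^{1/2}\sum_{j=j_0}^J2^{-j/2}N_j ,$$
which is increasing in each $N_j$. With $\bar\Phi=1-\Phi$ and $q=\bar\Phi^{-1}(\alpha-3\kappa)$, we reject when
$$\bar T>\mathcal B_L(\bar N)+\frac{q\hat s}{\sqrt n}+\frac{4(1+q)}{\kappa^{3/2}n}.\tag{2}$$
The last term is a finite-sample correction to the normal approximation, in the spirit of Romano and Wolf (2000).

### 2.1 Validity

**Theorem 1.** *For every $d$, every $n\ge2$ and every choice of inputs, the test (2) is valid.*

The proof rests on the following fact. An isotonic function may jump, but if it is close to a Lipschitz function then its jumps are small in mean square.

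Let $m:[0,1]^d\to[-1,1]$ be measurable and isotonic, and put $f=m-g$. For a cube $D$ with closure $\bar D$, let $o_D=\sup_{\bar D}f-\inf_{\bar D}f$.

**Lemma 2.** *Let $S=\delta^d\sum_{D\in\mathcal D_{j_0}}\sup_{\bar D}|f|$. For $t=2^{-j}\le\delta$,*
$$t^d\sum_{D\in\mathcal D_j}o_D\le2Lt,\qquad \omega_j:=\Big(t^d\sum_{D\in\mathcal D_j,\,D\subset I}o_D^2\Big)^{1/2}\le\sqrt{8LtS}+2Lt .$$

*Proof.* Split $\mathcal D_j$ into maximal diagonal chains $D,\,D+t\mathbf 1,\,D+2t\mathbf 1,\dots$. There are at most $dt^{1-d}$ chains. Let $\Delta_D\ge0$ be the increment of $m$ from the lowest corner of $D$ to the highest. Then $o_D\le\Delta_D+Lt$, and the $\Delta_D$ sum to at most $2$ along a chain. Hence $t^d\sum_Do_D\le(2d+L)t\le2Lt$.

For the second bound, let $u$ and $u'$ be the values of $f$ at these two corners, and put $x_D=u'-u$. Then $x_D\ge-Lt$ and $o_D\le x_D^++2Lt$. The quantity $u'|u'|-u|u|=2\int_u^{u'}|v|\,dv$ is at least $x_D^2/2$ if $x_D\ge0$, and at least $-2Lt\sup_{\bar D}|f|$ otherwise. Therefore
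$$\tfrac12(x_D^+)^2\le u'|u'|-u|u|+2Lt\sup_{\bar D}|f|.\tag{3}$$

Consider a chain that meets $I$. Its cubes in $I$ are consecutive, with at least $1/(Lt)$ further cubes on each side. For $1\le r\le1/(Lt)$, sum (3) from the $r$th cube before $I$ to the $r$th cube after it. The terms $u'|u'|-u|u|$ telescope. Since $|f|\le2$, each of the two remaining end terms is at most twice the supremum of $|f|$ over the corresponding end cube. Averaging over $r$ gives
$$\tfrac12\sum_{D\text{ in the chain},\,D\subset I}(x_D^+)^2\le4Lt\sum_{D\text{ in the chain}}\sup_{\bar D}|f| .$$
Now sum over chains, use $t^d\sum_{D\in\mathcal D_j}\sup_{\bar D}|f|\le S$, and apply Minkowski's inequality. $\square$

For $D\in\mathcal D_{j_0}$, let $\underline f_D\in[0,2]$ be the distance from zero to the interval $[\inf_{\bar D}f,\sup_{\bar D}f]$.

**Proposition 3.** *Suppose that, for some $L'\ge L$,*
$$\underline f_D\le3L'\delta^{-d}\|\Lambda(D)\|\qquad\text{for all }D\in\mathcal D_{j_0}.\tag{4}$$
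*Then $\big|\mathbb E[\mathbb 1\{Z\in I\}f(Z)(B-\pi(Z))]\big|\le\mathcal B_{L'}(N)$. If $m(Z)=\mathbb E[A\mid Z]$, then (4) holds with $L'=L$.*

*Proof.* If $m(Z)=\mathbb E[A\mid Z]$, then $\underline f_D\,\mathbb P\{Z\in D\}\le|\Lambda^{(1)}(D)|$. Also $\delta^d/L\le\mathbb P\{Z\in D\}+|\Lambda^{(3)}(D)|$. Hence $\underline f_D\delta^d/L\le3\|\Lambda(D)\|$, which proves the last claim.

Now assume (4). Lemma 2 and the bound $p\le L$ remain true with $L'$ on their right-hand sides, so we write $L$ for $L'$. Put $\epsilon=\delta+N_{j_0}$. By (4), $(\delta^d\sum_D\underline f_D^2)^{1/2}\le3LN_{j_0}$. Since $\sup_{\bar D}|f|\le\underline f_D+o_D$, the two parts of Lemma 2 give in turn
$$S\le3L\epsilon,\qquad \omega_j\le7L\,2^{-j/2}\epsilon^{1/2}\quad(j\ge j_0).$$

Let $\nu(E)=\mathbb E[(B-\pi(Z))\mathbb 1\{Z\in E\}]$. If $\varphi$ is constant on the cubes of $\mathcal D_j$, then $|\int\varphi\,d\nu|\le\|\varphi\|_2N_j$ by the Cauchy–Schwarz inequality, where $\|\cdot\|_2$ is the Lebesgue $L_2$ norm.

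Let $f_j$ vanish outside $I$ and equal, on each cube of $\mathcal D_j$ inside $I$, the value of $f$ at its lowest corner. Then
$$\|f_{j_0}\|_2\le3LN_{j_0}+\omega_{j_0}\le10L\epsilon,\qquad\|f_j-f_{j-1}\|_2\le\omega_{j-1}\le10L\,2^{-j/2}\epsilon^{1/2}.$$
Below the finest scale,
$$\Big|\int_I(f-f_J)\,d\nu\Big|\le2\sum_{D\in\mathcal D_J,\,D\subset I}o_D\big(Lh^d+|\Lambda^{(3)}(D)|\big)\le4L^2h+2\omega_JN_J .$$
The result follows from the decomposition $f\mathbb 1_I=f_{j_0}+\sum_{j=j_0+1}^J(f_j-f_{j-1})+(f-f_J)\mathbb 1_I$. $\square$

The next lemma is proved in Appendix B.

**Lemma 4.** *Under any distribution, $\mathbb P\{N_j>\bar N_j\}\le\kappa_j$ and $\mathbb E\bar N_j^2\le6N_j^2+4Lw_j+4w_j^2$.*

*Proof of Theorem 1.* Under $H_0^{\rm ICI}$ we have $\mathbb E[A\mid Y,Z]=m(Z)$ with $m$ isotonic. Proposition 3 gives $\mathbb ET_1\le\mathcal B_L(N)$. By Lemma 4, $\mathbb ET_1\le\mathcal B_L(\bar N)$ with probability at least $1-\kappa$.

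Let $s_0^2=\mathbb ET_1^2$ and $\varsigma^2=\operatorname{Var}(T_1)$. Since $|T_1|\le4$, we have $\mathbb E(\hat s-s_0)^2\le\operatorname{Var}(\hat s^2)/s_0^2\le16/n$ (the case $s_0=0$ is trivial). Thus $\varsigma\le s_0\le\hat s+4/\sqrt{n\kappa}$ with probability at least $1-\kappa$.

When both events occur, rejection implies
$$\bar T-\mathbb ET_1>\frac{q\varsigma}{\sqrt n}+\frac4{\kappa^{3/2}n}.$$
If $\varsigma\ge4/(\kappa\sqrt n)$, the Berry–Esseen inequality with constant $1/2$ (Korolev and Shevtsova, 2012) bounds the probability of this by $\bar\Phi(q)+4/(\varsigma\sqrt n)\le\alpha-2\kappa$. Otherwise Chebyshev's inequality bounds it by $\kappa\le\alpha-2\kappa$. $\square$

**Remark 1.** Conditional independence is not needed for Proposition 3. Whenever $\mathbb E[A\mid Z]$ is isotonic, the same proof shows that $\bar T$, plus or minus the right side of (2), is a $1-2\alpha$ confidence interval for $\mathbb E[\mathbb 1\{Z\in I\}\operatorname{Cov}(A,B\mid Z)]$.

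## 3 Designing the test

### 3.1 Choosing the two scales

Refining $h$ reduces the first term of $\mathcal B_L$ but makes $U_J$ noisier. The next result, proved in Appendix B, balances the two effects. Put $d_*=\max(d,3)$.

**Proposition 5.** *Let $\delta\ge n^{-2/(d_*+4)}$, and let $h$ be the largest power of two not exceeding $(\delta/n)^{2/(d_*+2)}$. If $\max_jN_j\le R\delta$ for some $R\ge1$, then*
$$\mathbb E\,\mathcal B_L(\bar N)\le C_dL^2\kappa^{-2}(R^2\delta^2+Rh).$$

To interpret the condition, suppose $Z$ has a density $p_Z\le L$, and write $m(Z)=\mathbb E[A\mid Z]$ and $\pi_0(Z)=\mathbb E[B\mid Z]$. Then $\Lambda$ has density $((m-g)p_Z,\,(\pi_0-\pi)p_Z,\,p_Z-p)$. By the Cauchy–Schwarz inequality,
$$\max_jN_j\le L\mathcal E,\qquad\mathcal E:=\|g-m\|_2+\|\pi-\pi_0\|_2+\|p-p_Z\|_2.\tag{5}$$
For $d\le3$, fixed $L$ and $\kappa$, and $\mathcal E=O(\delta)$, the bound in Proposition 5 is of order $\delta^2+(\delta/n)^{2/5}$. This is $o(n^{-1/2})$ under the familiar condition $\delta=o(n^{-1/4})$.

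### 3.2 Fitting the working models

For model (1), let $B$ be $Y$ clipped to $[-1,1]$, and let $a(x)$ be $x/K$ clipped to $[-1,1]$. We fit the working models on $n_0$ observations and apply (2) to the other $n_1=n-n_0$. Let $\delta$ be the smallest power of two that is at least $n_1^{-2/(d_*+4)}$, and choose $h$ as in Proposition 5 with sample size $n_1$. Then
$$h\asymp n^{-\gamma_{d_*}},\qquad\delta^2=O(h).$$

To fit the models, estimate $p_Z$, $mp_Z$ and $\pi_0p_Z$ using their empirical coefficients in an orthonormal basis of piecewise affine functions, on a grid of mesh $t\asymp n_0^{-1/(d+4)}$. Clip the first estimate to $[1/L,L]$ to obtain $p$. Divide the other two by $p$, and project them in $L_2$ onto the closed convex sets allowed for $g$ and $\pi$.

If the three target functions have bounded $C^2$ norms, the squared bias is $O(t^4)$ and the variance is $O(t^{-d}/n_0)$. Once $L$ is large enough for $p_Z$ and $m$ to satisfy the constraints, clipping and projection do not increase the error. Hence
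$$\mathcal E=O_P\big(Ln_0^{-2/(d+4)}\big).\tag{6}$$

The remaining parameters are set as follows.

- For $d\ge4$, take $n_0=\lceil n/2\rceil$, $K=1$, $\kappa=\alpha/4$, and $L$ a large constant depending on $d$ and $L_0$.
- For $d\le3$, take $n_0=\lceil n/\log n\rceil$, $K=\log n$, $\kappa=\alpha/(4\log n)$, and $L\asymp\log n$.

For the finitely many $n$ at which these choices violate the requirements of Section 2, we do not reject. Call the resulting test $\phi_n^*$. It is valid for every $n$ by Theorem 1.

## 4 Power analysis

Throughout this section $\beta_n\to0$, and Assumption 2 holds unless stated otherwise. Constants $c,C>0$ depend only on $d$ and $L_0$, and may change between occurrences. With $v_*=\mathbb E\operatorname{Var}(Y\mid Z)$, define the oracle power
$$\Pi_n=\Phi\Big(\frac{\beta_n\sqrt{nv_*}}{\sigma}-\bar\Phi^{-1}(\alpha)\Big).$$
The theorems below are proved in Appendix A.

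### 4.1 Oracle power is attainable up to dimension three

**Theorem 6.** *(a) If $d\le3$, then $\mathbb E_{P_{\beta_n}}\phi_n^*=\Pi_n+o(1)$.*

*(b) If $d\ge4$ and $n^{\gamma_d}\beta_n\to\infty$, then $\mathbb E_{P_{\beta_n}}\phi_n^*\to1$.*

Hore et al. (2024, Theorem 9) reach $\Pi_n$ when $d=1$ and $P_{Y|Z}$ is symmetric. Part (a) needs no symmetry. It extends to $d=3$ because $\gamma_3=18/35$ is slightly larger than $1/2$.

### 4.2 No valid test does better

**Theorem 7.** *Let $\phi_n$ be valid tests, which may depend on $\mu_0$, $\sigma$, $P_{Y,Z}$ and $\beta$.*

*(a) For every $d$, $\mathbb E_{P_{\beta_n}}\phi_n\le\Pi_n+o(1)$.*

*(b) If $d\ge4$, then $\mathbb E_{P_\beta}\phi_n\le\alpha+Cn\beta^{1/\gamma_d}$ for all $n$ and all $\beta\in(0,1]$.*

Theorems 6 and 7 identify the detection boundary as $r_n(d)$. The oracle isotonic signal strength of Hore et al. is of order $\sqrt n\beta$ in model (1), whatever the dimension. For $d\ge4$ it can therefore diverge polynomially while every valid test remains powerless.

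Here is the idea behind part (b). Replace $\mu_0$ by a random staircase whose steps have height and width $\delta$. This change is undetectable if $n^2\delta^{d+4}$ is small. Next, roughen the edge of each step at a much finer scale $h$, and let the law of $Y$ in each small edge cube reflect which step that cube has joined. Conditional independence still holds.

The edge cubes fill a fraction $h/\delta$ of the space, so $X$ and $Y$ appear to have conditional covariance of order $\delta\cdot h/\delta=h$. Since the analyst cannot locate the edges, the roughness in $Y$ is undetectable if $n^2h^d(h/\delta)^2$ is small. The two constraints allow $h\asymp n^{-\gamma_d}$. The next lemma supplies the staircase.

**Lemma 8.** *Let $h>0$, $M\in\mathbb N$ and $\delta=Mh$. There are random functions $f,v$ on $\mathbb R^d$ such that:*

*(i) $|f|\le(d+2)\delta$ and $|v|\le1$. Along every line parallel to an axis, $f(z)+\sum_iz_i$ is a nondecreasing right-continuous step function.*

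*(ii) $\mathbb Ef(z)=\mathbb Ev(z)=0$ and $\mathbb E[f(z)v(z)]=h/2$ for every $z$.*

*(iii) $|\mathbb E[v(z)v(z')]|\le M^{-1}\mathbb 1\{\|z-z'\|_\infty<h\}$.*

*Proof.* Take independent variables $\tau\sim\mathrm{Unif}[0,\delta)^d$ and $\xi_k\sim\mathrm{Ber}(1/2)$, $k\in\mathbb Z^d$. Put $k=k(z)=\lfloor(z+\tau)/h\rfloor$ and $\langle k\rangle=\sum_ik_i$, and define
$$f^\circ(z)=\delta\Big\lfloor\frac{\langle k\rangle+\xi_k}M\Big\rfloor-\sum_i(z_i+\tau_i),\qquad v(z)=(2\xi_k-1)\,\mathbb 1\{\langle k\rangle+1\in M\mathbb Z\}.$$
We have $-\delta-dh\le f^\circ\le h$. The mean of $f^\circ(z)$ given $\tau$ is $\delta$-periodic in each coordinate of $z+\tau$, so $\mathbb Ef^\circ(z)$ is constant. Subtract this constant to obtain $f$. Increasing a coordinate of $k$ by one cannot decrease $\langle k\rangle+\xi_k$, which proves (i).

The event $\{\langle k\rangle+1\in M\mathbb Z\}$ depends only on $\tau$ and has probability $1/M$. On this event, $f(z)$ is $\delta\xi_k$ plus a function of $\tau$. Hence $\mathbb Ev(z)=0$ and $\mathbb E[f(z)v(z)]=\delta/(2M)=h/2$.

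Finally, $\mathbb E[v(z)v(z')\mid\tau]=0$ unless $k(z)=k(z')$, and $\mathbb E|v(z)|=1/M$. This gives (iii). $\square$

### 4.3 Conditional validity has a polynomial price

**Theorem 9.** *Let $d\ge2$. Every conditionally valid test satisfies $\mathbb E_{P_\beta}\phi\le\alpha+Cn\beta^{(d+2)/2}$. Conversely, there is a PairSwap test whose power tends to one whenever $n^{2/(d+2)}\beta_n\to\infty$.*

Pairwise swapping is thus rate-optimal among conditionally valid tests, but no choice of matching, weights or kernel makes it rate-optimal among valid tests when $d\ge3$. There is a loss already at $d=2$. At $\beta_n=t/\sqrt n$, conditionally valid tests have power at most $\alpha+Ct^2$, whereas $\Pi_n-\alpha$ is of order $t$ for small $t$.

### 4.4 Inactive covariates do not affect the rate

**Theorem 10.** *Replace Assumption 2(c) by the following condition: for some nonempty $\mathcal A\subseteq[d]$, we have $\partial_k\mu_0\ge1/L_0$ for $k\in\mathcal A$ and $\partial_k\mu_0\equiv0$ for $k\notin\mathcal A$. Then the detection boundary of valid tests is $r_n(|\mathcal A|)$. It is attained by a test that does not depend on $\mathcal A$.*

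Validity here is still over the full $d$-dimensional null, and $Y$ may depend on all $d$ covariates. In particular, the parametric rate is available in every fixed dimension if at most three covariates enter $\mu_0$.

## 5 Discussion

Against regular partially linear alternatives, assuming only isotonicity costs nothing asymptotically with up to three confounders, and costs a polynomial factor with four or more active ones. Three questions remain open.

- *Practical calibration.* The constants in (2) are conservative, and those in Theorem 10 grow exponentially with $d$. We do not claim that these tests outperform PairSwap at moderate sample sizes. Maximising the bias directly over a confidence set of isotonic functions might give a much tighter threshold.
- *Rougher alternatives.* Theorem 7 shows that more than two derivatives do not help. With fewer derivatives Proposition 5 still gives a rate, but we have no matching lower bound.
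- *The exact power curve.* For $d\ge4$ we have found the order of the boundary, but not the best power at $\beta_n=tn^{-\gamma_d}$.

## A Proofs of results from Section 4

### A.1 Proof of Theorem 6

Let $\psi(t)=\mathbb E\,a(t+\zeta)$, so that $\psi'(t)=\mathbb P\{|t+\zeta|\le K\}/K$. As a Gaussian convolution of a function bounded by one, $\psi$ has $C^2$ norm at most $C$. Since
$$(mp_Z)(z)=\int\psi(\mu_0(z)+\beta y)\,p_{Y,Z}(y,z)\,\lambda(dy),$$
the functions $p_Z$, $mp_Z$, $\pi_0p_Z$ and $m$ have $C^2$ norms bounded uniformly in $K$ and $\beta\le1$. Thus (6) applies.

By (5), Proposition 5 holds conditionally on the fitting sample, with $R=O_P(1)$ if $d\ge4$ and $R=O_P(\log^3n)$ if $d\le3$. With the same conditioning,
$$\mathbb ET_1=\mathbb E\big[\mathbb 1\{Z\in I\}\operatorname{Cov}(A,Y\mid Z)\big]+O(L\mathcal E^2).\tag{7}$$
The ratio $\operatorname{Cov}(A,Y\mid Z)/\{\beta\operatorname{Var}(Y\mid Z)\}$ lies between the minimum and maximum of $\psi'$ on $[-L_0-1,L_0+1]$. Also $\operatorname{Var}(Y\mid Z)\ge c$ by Assumption 2(b).

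*Part (b).* Equation (7) gives $\bar T\ge c\beta_n-O_P(\delta^2+n^{-1/2})$. The right side of (2) is $O_P(n^{-\gamma_d})$. Since $\delta^2+n^{-1/2}=O(n^{-\gamma_d})$, the power tends to one.

*Part (a).* The bound $\mathcal B_L(\bar N)$, the last term of (2) and the remainder in (7) are all $O_P(n^{-18/35}\log^Cn)$. They are therefore $o_P(n^{-1/2}/K)$. Since $K\psi'\to1$ uniformly on compact sets and $\mathbb P\{Z\in I\}\to1$,
$$K\,\mathbb ET_1=\beta_nv_*(1+o(1))+o_P(n^{-1/2}).$$

Next, $KA-X\to0$ in $L_2$, $\beta_n\to0$, and $K\mathcal E\to0$ in probability. Hence the conditional $L_2$ distance between $KT_1$ and $\zeta(Y-\pi_0(Z))$ tends to zero in probability. It follows that
$$\sqrt{n_1}\,K(\bar T-\mathbb ET_1)\xrightarrow{d}\mathcal N(0,\sigma^2v_*),\qquad K\hat s\xrightarrow{P}\sigma\sqrt{v_*}.$$
Finally, $n_1/n\to1$ and $q\to\bar\Phi^{-1}(\alpha)$. The claim follows along every subsequence on which $\sqrt n\beta_n$ converges in $[0,\infty]$, and hence along the whole sequence. $\square$

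### A.2 Proof of Theorem 7

*Part (a).* Let $\pi_0(Z)=\mathbb E[Y\mid Z]$. Let $Q$ have the same law of $(Y,Z)$ as $P_\beta$, with $X=\mu_0(Z)+\beta\pi_0(Z)+\zeta$. Since $\pi_0$ is Lipschitz, Assumption 2(c) gives $Q\in H_0^{\rm ICI}$ for small $\beta$.

Given $(\mathbf Y,\mathbf Z)$, the log-likelihood ratio is $\mathcal N(-\tau_n^2/2,\tau_n^2)$ under $Q^n$ and $\mathcal N(\tau_n^2/2,\tau_n^2)$ under $P_\beta^n$, where
$$\tau_n^2=\frac{\beta^2}{\sigma^2}\sum_i(Y_i-\pi_0(Z_i))^2=\frac{n\beta^2v_*}{\sigma^2}(1+o_P(1)).$$
The Neyman–Pearson lemma, applied along subsequences as above, gives the bound.

*Part (b).* After rescaling $X$ and enlarging $L_0$, we may take $\sigma=1$. For a constant $c_1\in(0,1)$ chosen in Step 2, put
$$h=2^{d+2}\beta/c_1,\qquad M=\lceil h^{-4/(d+6)}\rceil,\qquad\delta=Mh,\qquad K=\delta^{-1/2}.$$
We may assume that $n\beta^{1/\gamma_d}$ is below a small constant, since otherwise the claim holds by increasing $C$. Then $\beta\le h\le\delta$ are all small, $\beta K\le\delta K=\sqrt\delta$, and
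$$\delta^{d+4}+M^{-2}h^d\le C\beta^{2/\gamma_d}.\tag{8}$$

**Step 1: modifying the tails of the alternative.** Let $\varphi$ be the standard normal density and $\varphi_0(x,z)=\varphi(x-\mu_0(z))$. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-K,K]$, vanishes outside $[-2K,2K]$ and has $|\chi'|\le1$. For $|u|\le1$, put $G_u(x,z)=\chi(x)\varphi(x-\mu_0(z)-\beta u)$. Because $\beta K$ is small,
$$0\le G_u\le2\varphi_0,\qquad|\partial_xG_u|+|\partial_{z_k}G_u|\le C(1+|x|)\mathbb 1\{|x|\le2K\}\,\varphi_0.\tag{9}$$

Let $\tilde P$ have the same law of $(Y,Z)$ as $P_\beta$, and let $X$ have conditional survival function
$$S_y(x,z)=\bar\Phi(x-\mu_0(z))+\beta\int_0^yG_u(x,z)\,du .$$
By (9), $-\partial_xS_y\in[\varphi_0/2,2\varphi_0]$, so this defines a distribution. Its density agrees with that of $P_\beta$ on $|x|<K$. Therefore
$$\mathrm d_{\rm TV}(P_\beta^n,\tilde P^n)\le nP_\beta\{|X|\ge K\}\le Cne^{-c/\delta}\le Cn\beta^{1/\gamma_d}.\tag{10}$$

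Let $\bar S(x,z)=\int S_y(x,z)\,P_{Y|Z}(dy\mid z)$ and $\varphi_1=-\partial_x\bar S$. The conditional density of $Y$ has bounded derivatives in $z$. So (9) and Assumption 2(c) give
$$\partial_{z_k}\bar S\ge(1/L_0-C\beta K)\varphi_0\ge\varphi_0/(2L_0).\tag{11}$$

Define $s_u(x,z)=-\partial_xG_u/\varphi_1$ and $t_u(y,z)=\mathbb 1\{y>u\}-P\{Y>u\mid Z=z\}$. These have mean zero under $\varphi_1(\cdot,z)$ and $P_{Y|Z}(\cdot\mid z)$ respectively. Moreover $|t_u|\le1$ and $|s_u|\le C(1+|x|)\mathbb 1\{|x|\le2K\}$.

Since $S_y-\bar S=\beta\int_{-1}^1G_ut_u\,du$, the conditional density of $X$ given $(Y,Z)$ under $\tilde P$ is
$$(1+\beta\rho)\varphi_1,\qquad\text{where }\rho=\int_{-1}^1s_ut_u\,du\ \text{ and }\ |\beta\rho|\le\tfrac12 .$$

**Step 2: a random null distribution.** For $b\in\delta\mathbb Z^d$, let $\eta_b(z)=\prod_k(1-|z_k-b_k|/\delta)^+$. These functions sum to one, and at most $2^d$ of them are nonzero at any point.

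Let $(f_b,v_b)$ be independent copies of the pair in Lemma 8. Let $u_b$ be independent $\mathrm{Unif}[-1,1]$ variables, independent of these pairs. Write $\theta$ for all of this randomness, and set
$$F(x,z)=c_1\sum_b\eta_b(z)f_b(z)s_{u_b}(x,z),\qquad V(y,z)=2^{-d}\sum_{b:\,\eta_b(z)>0}v_b(z)t_{u_b}(y,z).$$
Then $|F|\le C\delta K\le1/2$ and $|V|\le1$.

Define $Q_\theta$ as follows. The variable $Z$ has density $p_Z$. Given $Z$, the variables $X$ and $Y$ are independent, with laws $(1+F)\varphi_1\,dx$ and $(1+V)\,dP_{Y|Z}$.

We check Assumption 1. The conditional survival function of $X$ is $\bar S+c_1\sum_b\eta_bf_bG_{u_b}$. Fix $x$ and move $z$ along a line parallel to an axis. This function is right-continuous and piecewise $C^1$. Its jumps are nonnegative, by Lemma 8(i) and because $G_u\ge0$.

Between breakpoints we have $|\partial_k\eta_b|\le1/\delta$, $|f_b|\le(d+2)\delta$ and $\partial_kf_b=-1$. By (9) and (11), the derivative there is at least
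$$\{1/(2L_0)-c_1C'(1+\delta K)\}\varphi_0 ,$$
where $C'$ depends on $d$ and $L_0$ but not on $c_1$. Choosing $c_1\le1/(4L_0C')$ makes this nonnegative. Hence $Q_\theta\in H_0^{\rm ICI}$ for every $\theta$.

**Step 3: the null distributions average to $\tilde P$.** By Lemma 8(ii) and independence over $b$, at every point $(x,y,z)$,
$$\mathbb E_\theta F=\mathbb E_\theta V=0,\qquad\mathbb E_\theta[FV]=c_12^{-d}\sum_b\eta_b\cdot\frac h2\cdot\frac\rho2=\beta\rho .$$
Thus $\ell_\theta=dQ_\theta/d\tilde P-1$ satisfies $\mathbb E_\theta\ell_\theta=0$ pointwise, and $|\ell_\theta|\le5$. We split it as $\ell_\theta=\ell^{(1)}+\ell^{(2)}$, where
$$\ell^{(1)}=\frac V{1+\beta\rho},\qquad\ell^{(2)}=\frac{F(1+V)-\beta\rho}{1+\beta\rho},\qquad|\ell^{(2)}|\le C\delta(1+|x|).$$

**Step 4: second moments within a cube.** Let $\theta'$ be an independent copy of $\theta$. For each cube $D$ of the grid $\delta\mathbb Z^d$ that meets $[0,1]^d$, put
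$$\Xi_D=\int\ell_\theta\ell_{\theta'}\mathbb 1\{z\in D\}\,d\tilde P .$$
Then $\mathbb E\Xi_D=0$ and $|\Xi_D|\le C\delta^d$.

For a random element $\ell$ of $L_2(\tilde P)$, let $\Sigma[\ell]=\mathbb E[(\ell\mathbb 1_D)\otimes(\ell\mathbb 1_D)]$. Then $\mathbb E\Xi_D^2=\|\Sigma[\ell_\theta]\|_{\rm HS}^2$. In the semidefinite order,
$$0\le\Sigma[\ell_\theta]\le2\Sigma[\ell^{(1)}]+2\Sigma[\ell^{(2)}],$$
and the Hilbert–Schmidt norm is monotone on positive operators.

The norm of $\Sigma[\ell^{(2)}]$ is at most its trace, which is at most $C\delta^{d+2}$. By Lemma 8(ii), (iii) and independence over $b$, the kernel of $\Sigma[\ell^{(1)}]$ is bounded in absolute value by $4M^{-1}\mathbb 1\{z,z'\in D,\ \|z-z'\|_\infty<h\}$. So its squared norm is at most $CM^{-2}h^d\delta^d$. Summing over the $O(\delta^{-d})$ cubes and using (8),
$$\sum_D\mathbb E\Xi_D^2\le C(\delta^{d+4}+M^{-2}h^d)\le C\beta^{2/\gamma_d}.$$

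**Step 5: combining the cubes.** Let $\bar Q=\mathbb E_\theta Q_\theta^n$. Then
$$1+\chi^2(\bar Q,\tilde P^n)=\mathbb E\Big(1+\sum_D\Xi_D\Big)^n\le\mathbb E\exp\Big(n\sum_D\Xi_D\Big).$$
Here $1+\sum_D\Xi_D\ge0$, since it is an inner product of two likelihood ratios.

The variable $\Xi_D$ depends only on the randomness attached to the vertices of $D$. Split the cubes into $2^d$ classes according to the parities of their indices. Within a class they share no vertices, so the $\Xi_D$ are independent.

Since $d\ge4$, we have $n\delta^d\le n\delta^{(d+4)/2}\le Cn\beta^{1/\gamma_d}$. We may therefore assume $2^dn|\Xi_D|\le1$. Hölder's inequality over the classes, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$1+\chi^2(\bar Q,\tilde P^n)\le\prod_D\big(\mathbb Ee^{2^dn\Xi_D}\big)^{2^{-d}}\le\exp\Big(2^dn^2\sum_D\mathbb E\Xi_D^2\Big)\le1+Cn^2\beta^{2/\gamma_d}.$$
Hence $\mathrm d_{\rm TV}(\bar Q,\tilde P^n)\le Cn\beta^{1/\gamma_d}$. A valid test has $\mathbb E_{\bar Q}\phi_n\le\alpha$, and (10) completes the proof. $\square$

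### A.3 Proof of Theorem 9

*Upper bound on power.* Fix a realisation of $(\mathbf Y,\mathbf Z)$. Call $i$ *isolated* if $\|Z_i-Z_j\|_\infty>2L_0\beta$ for all $j\ne i$, and put
$$\vartheta_i=\mu_0(Z_i)+\beta Y_i\mathbb 1\{i\text{ is isolated}\}.$$
We claim that $Z_i\preceq Z_j$ implies $\vartheta_i\le\vartheta_j$. This is clear if $i=j$ or if neither index is isolated. Otherwise it follows from $\mu_0(Z_j)-\mu_0(Z_i)>2\beta$.

Thus $\mu^*(z)=\max\{\vartheta_i:Z_i\preceq z\}$, read as $\min_i\vartheta_i$ when the set is empty, is isotonic and interpolates $\vartheta$. Consider the null under which $(Y,Z)$ has the empirical distribution of the fixed realisation and $X=\mu^*(Z)+\zeta$. That realisation has positive probability under this null. So at this design the test rejects with probability at most $\alpha$ when $(X_i)_{i\le n}\sim\mathcal N(\vartheta,\sigma^2I_n)$.

If $H$ indices are not isolated, this Gaussian law is within total variation distance $\beta\sqrt H/(2\sigma)$ of the conditional law under $P_\beta$. Since $\mathbb EH\le n^2L_0(4L_0\beta)^d$, Jensen's inequality gives the bound.

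*Attainment.* We match only unusually close pairs, a device used for estimation by Robins et al. (2008). Partition $[0,1]^d$ into cubes of side $t=1/\lceil n^{2/(d+2)}\rceil$, so that $nt^d\le1$. Call a cube *good* if it contains exactly two observations, and these can be labelled $i,j$ with $Z_i\preceq Z_j$, $Y_i\ge1/L_0$ and $Y_j\le0$.

By Assumption 2, for large $n$ each cube is good with probability at least $cn^2t^{2d}$. The number $G$ of good cubes therefore has mean at least $cn^2t^d$.

Resampling one observation changes $G$ by at most two, and only if its old or new position shares a cube with another observation. The Efron–Stein inequality gives $\operatorname{Var}(G)\le Cn^2t^d$. Hence $G\ge cn^{4/(d+2)}$ with probability tending to one.

Match the pair in each good cube, and use unit weights and the kernel $\operatorname{sign}(x-x')$. Under $P_\beta$, the resulting PairSwap test is the one-sided sign test. For large $n$, each matched difference $X_i-X_j$ has conditional mean at least $\beta_n/L_0-dL_0t\ge\beta_n/(2L_0)$. The differences are conditionally independent, and each is positive with probability at least $1/2+c\beta_n$. Since $\beta_n\sqrt G\to\infty$ in probability, the power tends to one. $\square$

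### A.4 Proof of Theorem 10

Given $\mathcal A$, put $s=|\mathcal A|$ and write $Z=(Z^\circ,Z')$, where $Z^\circ$ collects the coordinates in $\mathcal A$.

*Lower bound.* The law of $(X,Y,Z^\circ)$ satisfies Assumption 2 in dimension $s$. Given $s$-dimensional data, draw each $Z_i'$ from the fixed kernel $P_{Z'|Y,Z^\circ}$, without reference to $X_i$. This maps the $s$-dimensional null into the $d$-dimensional null, and the $s$-dimensional alternative to $P_\beta$. Any valid test in dimension $d$ thus yields a valid test in dimension $s$ with the same power, and Theorem 7 applies.

*The test.* For each nonempty $\mathcal A\subseteq[d]$ we run a test at level $2^{-d}\alpha$, and we reject if any of them does. Adapting the cross-bin idea of Hore et al., we keep only two groups of observations:
$$B=1:\ \ Z'\preceq\tfrac12\mathbf 1\text{ and }Y\ge1/L_0;\qquad\qquad B=-1:\ \ Z'\succeq\tfrac12\mathbf 1\text{ and }Y\le0 .$$
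Given which indices are kept, the retained triples $(A,B,Z^\circ)$ are independent and identically distributed. Expectations below refer to their law.

We apply the $s$-dimensional test of Section 3.2 to these triples. We use the constant tuning from the case $d\ge4$, with $2^{-d}\alpha$ in place of $\alpha$, and make three changes:

- $\pi$ is constrained to satisfy $|\pi|\le1-1/L$;
- $W$ is given a fourth coordinate $(A-g(Z^\circ))B$, with no centring term;
- $\mathcal B_L$ is replaced by $\mathcal B_{2L^2}$, which is at most $4L^2\mathcal B_L$.

The proofs of Lemma 4 and Proposition 5 still apply, since $\|W\|^2\le16$.

*Validity.* Under $H_0^{\rm ICI}$, let $m^\circ(z^\circ)$ be the value at $(z^\circ,\frac12\mathbf 1)$ of the original isotonic regression function of $A$ on $Z$. Then $m^\circ$ is isotonic, and
$$\mathbb E[A\mid B=1,Z^\circ]\le m^\circ(Z^\circ)\le\mathbb E[A\mid B=-1,Z^\circ].\tag{12}$$
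Put $f=m^\circ-g$. Since $B-\pi$ has the sign of $B$, (12) gives $\mathbb ET_1\le\mathbb E[\mathbb 1\{Z^\circ\in I\}f(Z^\circ)(B-\pi(Z^\circ))]$. It remains to verify (4) with $L'=2L^2$.

Fix $D\in\mathcal D_{j_0}$ and write $\mathbb 1_D=\mathbb 1\{Z^\circ\in D\}$. Then
$$\mathbb E[(1\pm B)\mathbb 1_D]\ge\mathbb P\{Z^\circ\in D\}/L-|\Lambda^{(2)}(D)|\ge\delta^s/L^2-2\|\Lambda(D)\| .$$
If $f\ge\underline f_D>0$ on $D$, then (12) gives
$$\underline f_D\,\mathbb E[(1-B)\mathbb 1_D]\le\mathbb E[(1-B)(A-g)\mathbb 1_D]=\Lambda^{(1)}(D)-\Lambda^{(4)}(D)\le2\|\Lambda(D)\| .$$
If $f\le-\underline f_D<0$ on $D$, the same argument gives $\underline f_D\,\mathbb E[(1+B)\mathbb 1_D]\le2\|\Lambda(D)\|$. Since $\underline f_D\le2$, in every case $\underline f_D\delta^s/L^2\le6\|\Lambda(D)\|$, which is (4). The proof of Theorem 1 now applies unchanged.

*Power.* Take the true $\mathcal A$. By Assumption 2(b), at least $cn$ observations are kept with probability tending to one. Among them, the density of $Z^\circ$ and the probabilities $\mathbb P\{B=\pm1\mid Z^\circ\}$ are bounded below. The three functions to be fitted have bounded $C^2$ norms, as in Section A.1. Hence $\mathcal E=O_P(\delta)$.

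Because $\mu_0$ depends only on $Z^\circ$, we have $c\beta\le\operatorname{Cov}(A,B\mid Z^\circ)\le C\beta$. It follows that $\bar T\ge c\beta_n-O_P(\delta^2+n^{-1/2})$.

The density of $\Lambda^{(4)}$ is the density of $Z^\circ$ multiplied by $\operatorname{Cov}(A,B\mid Z^\circ)+(\mathbb E[A\mid Z^\circ]-g)\,\mathbb E[B\mid Z^\circ]$. Its $L_2$ norm is therefore $O_P(\beta_n+\delta)$. Proposition 5 applies with $R=O_P(1+\beta_n/\delta)$, and the rejection threshold is
$$O_P\big(\delta^2+\beta_n^2+h+\beta_nh/\delta+n^{-1/2}\big).$$
Here $\delta^2+h+n^{-1/2}=O(r_n(s))$, $h/\delta\to0$ and $\beta_n\to0$. If $\beta_n/r_n(s)\to\infty$, the threshold is $o_P(\beta_n)$, and the power tends to one. $\square$

## B Additional proofs

### B.1 Proof of Lemma 4

We use only that $\|W\|^2\le16$ and that the third coordinate of $W$ equals one. Let $\Sigma$ be the covariance matrix of the vector $2^{jd/2}(\Lambda_1(D))_{D\in\mathcal D_j}$, whose mean has norm $N_j$.

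In the semidefinite order, $\Sigma$ is at most the block-diagonal matrix with blocks $2^{jd}\,\mathbb E[WW^\top\mathbb 1\{Z\in D\}]$. Bounding the Frobenius norm of each block by its trace,
$$\|\Sigma\|_F\le16\cdot2^{jd}\Big(\sum_D\mathbb P\{Z\in D\}^2\Big)^{1/2}\le16\cdot2^{jd/2}(L+N_j).$$
Thus $\varepsilon=\|\Sigma\|_F/n$ satisfies $6\varepsilon/\kappa_j\le w_j(L+N_j)$. The Hoeffding decomposition gives
$$\operatorname{Var}(U_j)\le\frac{4N_j^2\|\Sigma\|_F}n+\frac{2\|\Sigma\|_F^2}{n(n-1)}\le(2N_j\sqrt\varepsilon+2\varepsilon)^2 .$$

By Chebyshev's inequality, with probability at least $1-\kappa_j$,
$$N_j^2\le U_j+\frac{2N_j\sqrt\varepsilon+2\varepsilon}{\sqrt{\kappa_j}}\le U_j+\frac{N_j^2}4+\frac{6\varepsilon}{\kappa_j}\le U_j+\frac{N_j^2}2+Lw_j+w_j^2 .$$
This implies $N_j\le\bar N_j$. The second claim follows from
$$\mathbb EU_j^+\le N_j^2+2N_j\sqrt\varepsilon+2\varepsilon\le2N_j^2+3\varepsilon\le3N_j^2+Lw_j+w_j^2.\qquad\square$$

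### B.2 Proof of Proposition 5

Here $\lesssim$ hides constants that depend only on $d$. The choices of $\delta$ and $h$ give
$$\delta^{-d_*/2}/n\le\delta^2,\qquad h^{-d_*/2}/n\lesssim h/\delta\le1 .$$
Since $d_*\ge d$ and $d_*\ge3$, it follows that
$$w_{j_0}\lesssim\delta^2/\kappa,\qquad w_j\lesssim\kappa^{-1}2^{-5(J-j)/4}\,h/\delta\quad(j>j_0).$$
Put $\Gamma=\sqrt L/\kappa$, and write $\|\cdot\|_{\mathbb P}$ for the $L_2$ norm of a random variable. Lemma 4 gives
$$\|\delta+\bar N_{j_0}\|_{\mathbb P}\lesssim\Gamma R\delta,\qquad\|\bar N_j\|_{\mathbb P}\lesssim R\delta+\Gamma\,2^{-5(J-j)/8}(h/\delta)^{1/2}\quad(j>j_0).$$
Since $2^{-j/2}=2^{(J-j)/2}h^{1/2}$, summing two geometric series yields
$$\Big\|\sum_{j=j_0}^J2^{-j/2}\bar N_j\Big\|_{\mathbb P}\lesssim\Gamma\big(R\delta^{3/2}+h\delta^{-1/2}\big).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathcal B_L(\bar N)\lesssim L^2h+L\Gamma^2R^2\delta^2+L(\Gamma R\delta)^{1/2}\,\Gamma\big(R\delta^{3/2}+h\delta^{-1/2}\big)\lesssim L^2\kappa^{-2}(R^2\delta^2+Rh).\qquad\square$$
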